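# The Sample Complexity of Scenario Design for LPV Systems beyond Quadratic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scenario approach of Calafiore and Campi designs gain-scheduled controllers from a number of random plants that is polynomial in the problem dimensions. It relies on a common quadratic Lyapunov function, which may not exist. We determine what it costs to remove this restriction.

We consider continuous-time plants with $n$ states, accessed only through scenarios, and state feedback affine in a parameter that may vary arbitrarily fast. Plants are graded by an index $k$, a ratio of total damping to stability margin. Fix small risk and confidence parameters, and let the gain have polynomially many coefficients. Then the best certified method, with any Lyapunov function and unlimited computation, needs $(1+k/n)^{\Theta(n)}$ scenarios, up to a factor polynomial in $n$. Hence polynomially many scenarios suffice exactly when $k=O(\ln n)$, whereas quadratic functions cover $k=1$ and can fail at $k=5$. With at least $n$ inputs, an exponential lower bound holds even if no certificate is requested. In discrete-time analysis, polynomially many scenarios can reduce the worst-case $\sqrt n$ conservatism of quadratic functions by a constant factor only.

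**Keywords and phrases:** Scenario approach, LPV systems, Sample complexity, Lower bounds, Non-quadratic Lyapunov functions.

## 1 Introduction

Calafiore and Campi [7] showed that a robust convex program can be replaced by finitely many sampled constraints. The required number of samples grows linearly with the number of decision variables, however the uncertainty enters. One of their applications is state feedback with a prescribed decay rate for linear parameter-varying (LPV) systems [7, Section 4.3.2].

That application is convex because it asks for a common *quadratic* Lyapunov function. A plant may admit a good controller and no such function, and then more samples do not help. Richer Lyapunov functions remove the conservatism, but they have more variables, and the sample bound grows accordingly. One may ask whether this growth is a defect of the method or a property of the problem.

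We show that it is a property of the problem. For instance, there are plants with uniformly bounded matrices whose trajectories all satisfy $|x(t)|\le 2e^{-t/6}|x(0)|$, and on which every method needs $\Omega((4/3)^{n/2}/\epsilon)$ scenarios merely to certify stability at a risk level $\epsilon\le1/8$. The general lower bound is Theorem 1. Theorem 2 matches it, up to the constant in the exponent and a polynomial factor, for all dimensions and margins. Its main ingredient is that a stable set of matrices can be enclosed in a slightly less stable polyhedron with few facets.

Section 2 reviews earlier work and states the problem. The results are in Section 3, two examples are in Section 4, and Section 5 concludes. Proofs are collected in the appendices.

## 2 Certificates for LPV Design

### 2.1 Previous work and contribution of this paper

**Scenario bounds.** The bound of [7] was made exact for convex programs in [8]. That exactness concerns a given program, and does not say how many samples the underlying control problem needs. The non-convex theory of [9] certifies a solution through its observed support, without bounding the support in advance.

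**Complexity of Lyapunov functions.** Stable switched systems need not have Lyapunov functions of bounded degree or with a bounded number of pieces [1, 16]. In discrete time, the accuracy of sum-of-squares functions is bounded in [18]. These results concern particular classes of functions.

**Data-driven stability.** Scenario guarantees for switched systems observed through trajectories appear in [14, 19]. A recent minimax result [15], for a prescribed Lyapunov-based architecture, is linear in the number of model coefficients.

Here the class of Lyapunov functions is left free, and the lower bounds apply to all methods. We know of no earlier determination of the sample complexity in this setting.

### 2.2 The design problem

Consider the plant and controller

$$\dot x=A(\delta(t))x+B(\delta(t))u,\qquad u=K(\delta(t))x,\qquad K(\delta)=K_0+\sum_{i=1}^{n_\delta}K_i\delta_i ,$$

where $x\in\mathbb R^n$, $n\ge2$, $u\in\mathbb R^{n_u}$ and $\delta\in\Delta\subseteq\mathbb R^{n_\delta}$. The gain has $n_K=nn_u(n_\delta+1)$ coefficients. We write $A_K(\delta)=A(\delta)+B(\delta)K(\delta)$ and fix a target decay rate $\nu$. The Euclidean and spectral norms are denoted by $|\cdot|$, and absolute constants by $C$.

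**Definition 1 ($\nu$-stable set)** *A set $\mathcal S$ of matrices is $\nu$-stable if, for some norm, $\|e^{tF}x\|\le e^{-\nu t}\|x\|$ for all $F\in\mathcal S$, $t\ge0$ and $x$.* ⋆

Equivalently, $e^{\nu t}|x(t)|/|x(0)|$ is uniformly bounded along all trajectories that switch among the matrices of $\mathcal S$. Indeed, the supremum of $e^{\nu t}|x(t)|$ over these trajectories is then a suitable norm of $x(0)$. By the Lie product formula, the average of two members of a $\nu$-stable set has no eigenvalue with real part above $-\nu$.

**Definition 2 (condition index)** *For an integer $k\ge1$, the plant belongs to $\mathcal C(n,k)$ if there are a gain $K$ and a margin $\eta>0$ such that $A_K(\Delta)$ is $(\nu+\eta)$-stable and*

$$-\operatorname{tr}\big(A_K(\delta)+(\nu+\eta)I\big)\le k\eta,\qquad\forall\delta\in\Delta. \tag{1}$$

⋆

The left side of (1) is the total distance of the frozen closed-loop poles from the line $\operatorname{Re}z=-(\nu+\eta)$. The index does not depend on state coordinates or time units. Every bounded closed loop with a positive margin has a finite index: if $\nu\ge0$ and $|A_K(\delta)|\le L$, then $k=\lceil nL/\eta\rceil$ will do.

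A *scenario* is a triple $(\delta,A(\delta),B(\delta))$, with $\delta$ drawn from a probability Prob on $\Delta$.

**Definition 3 (certified method)** *A certified method is a possibly randomized rule that receives $N$ independent scenarios and either gives up or returns a gain $K$ and a closed $\nu$-stable set $\mathcal S$. It succeeds if*

$$V(K,\mathcal S)\doteq\mathrm{Prob}\{\delta:A_K(\delta)\notin\mathcal S\}\le\epsilon .$$

*We let $N^*(n,k)$ be the least $N$ for which some method succeeds with probability at least $1-\beta$, for every plant in $\mathcal C(n,k)$ and every* Prob. ⋆

The dependence of $N^*$ on $\epsilon,\beta,n_u,n_\delta$ is implicit, and plants and rules are assumed measurable. In [7], the set $\mathcal S$ comes from the inequality

$$A_K(\delta)P+PA_K(\delta)^T+2\nu P\prec0,\qquad P\succ0. \tag{2}$$

As in [7], the guarantee covers parameter trajectories that avoid the exceptional set.

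## 3 The Sample Complexity of LPV Design

**Theorem 1** *If $\epsilon\le1/8$ and $\beta\le1/4$, then for all $n\ge2$ and $k\ge1$,*

$$N^*(n,k)\ \ge\ \frac1{128\,\epsilon}\Big(1+\frac{k}{16n}\Big)^{(n-1)/2}. \tag{3}$$

⋆

For the converse we use the following scenario problem.

> $\mathrm{PSP}_N(m)$: find a gain $K$ and a $\nu$-stable polyhedron $\mathcal S\subseteq\mathbb R^{n\times n}$, defined by at most $m$ linear inequalities, such that $A_K(\delta^{(i)})\in\mathcal S$ for $i=1,\dots,N$.

**Theorem 2** *For a suitable constant $C$ and any $\epsilon,\beta\in(0,1)$, let*

$$m=\min\Big\{Cn^5\Big(1+\frac kn\Big)^{3n},\ \Big(C\ln\Big(3+\frac{3k}n\Big)\Big)^n\Big(1+\frac kn\Big)^{(n-1)/2}\Big\}, \tag{4}$$

$$N\ge\frac C\epsilon\Big((n_K+n^2m)\ln(2m)\ln\frac2\epsilon+\ln\frac1\beta\Big). \tag{5}$$

*Then: i) for plants in $\mathcal C(n,k)$, $\mathrm{PSP}_N(m)$ is always feasible; ii) for any plant, with probability at least $1-\beta$, all its solutions satisfy $V(K,\mathcal S)\le\epsilon$.* ⋆

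The proofs are in Appendices A and B. Since $\ln(1+y/16)\ge\frac1{16}\ln(1+y)$, the two theorems combine as follows.

**Corollary 1** *Fix $\epsilon\le1/8$ and $\beta\le1/4$, and let $n_K\le n^{O(1)}$. Then*

$$\tfrac1{64}\,n\ln(1+k/n)-O(1)\ \le\ \ln N^*(n,k)\ \le\ O\big(n\ln(1+k/n)+\ln n\big).$$

*Thus $N^*$ is polynomial in $n$ if and only if $k=O(\ln n)$. For fixed $n$, it equals $k^{(n-1)/2}$ up to factors polylogarithmic in $k$.* ⋆

**Remark 1 (room for improvement)** Inequality (2) is feasible on all of $\mathcal C(n,1)$, but not on all of $\mathcal C(n,5)$; see Section 4.1. With polynomially many scenarios, the guaranteed range of [7] can therefore be extended from a constant index to one of order $\ln n$, and no further.

**Remark 2 (computation)** Problem $\mathrm{PSP}_N(m)$ is not convex, and we do not claim that it can be solved efficiently. Its role is to show that (3) has the right form.

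**Remark 3 (gridding)** The probability used to prove Theorem 1 is fixed. The same proof applies to methods that evaluate the plant at adaptively chosen parameter values, with $1/(128\epsilon)$ replaced by $3/16$.

### 3.1 Design without a certificate

One might suspect that only the certificate is expensive. Suppose then that the designer is promised that a solution exists, and need only return a gain. Call $K$ *$\epsilon$-acceptable* if $A_K(\Delta')$ is $\nu$-stable for some $\Delta'\subseteq\Delta$ of probability at least $1-\epsilon$. The designer does not have to identify $\Delta'$.

**Theorem 3** *Let $n,k\ge4$, $n_u\ge n$, $n_\delta=1$, $\epsilon\le10^{-3}$ and $\beta\le1/8$. Suppose a rule using $N$ scenarios returns an $\epsilon$-acceptable gain with probability at least $1-\beta$, for every plant in $\mathcal C(n,k)$ and every* Prob. *Then*

$$N\ge\frac1{800\,\epsilon}\Big(1+\frac k{64n}\Big)^{(n-3)/8}.$$

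⋆

In the proof (Appendix C), one of two known constant gains always works. The scenarios are needed only to learn which one.

### 3.2 Discrete-time analysis

For $x_{t+1}=A(\delta_t)x_t$, let a certificate be a set of matrices that are non-expansive in a common norm. A method has *factor* $\gamma\ge1$ if it succeeds with probability at least $1-\beta$ whenever all $A(\delta)$ have norm at most $1/\gamma$ in some common operator norm. By John's theorem, quadratic functions give factor $\sqrt n$.

**Theorem 4** *Fix $\epsilon\le1/8$ and $\beta\le1/4$. Factors $\gamma_n$ are attainable for all large $n$ with polynomially many scenarios if and only if $\liminf\gamma_n/\sqrt n>0$.* ⋆

Sufficiency combines known results [5, 7, 18]; the new part is necessity. Both are proved in Appendix D.

## 4 Examples

### 4.1 The range of quadratic certificates

Appendix B.1 shows that (2) is robustly feasible on $\mathcal C(n,1)$. In the other direction, take $B=0$ and four equally likely matrices $A=\operatorname{diag}(G,0)-(\nu+1)I$, with

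$$G\in\left\{5\begin{bmatrix}-1&0\\ \pm1&0\end{bmatrix},\ 5\begin{bmatrix}0&\pm1\\0&-1\end{bmatrix}\right\}.$$

These $G$ generate contractions of the $\ell_1$ norm, so the plant is in $\mathcal C(n,5)$.

Suppose (2) held for all four. Averaging over signed permutations, its leading $2\times2$ block would hold with $P=I$. But $(G+G^T)/2$ has the eigenvalue $5(\sqrt2-1)/2>1$. Hence every $P$ violates (2) with probability at least $1/4$.

### 4.2 A well-damped family that is hard to certify

Take $k=3(n-1)$ and $\nu=0$ in Appendix A, and divide the matrices by 6. The plant then consists of $-I/6$ and of matrices

$$uv^T-\tfrac23I,\qquad |u|=|v|=1,\quad u^Tv=\tfrac12 .$$

All frozen poles equal $-1/6$ or $-2/3$, and $|x(t)|\le2e^{-t/6}|x(0)|$ under arbitrary switching. Nevertheless, by (6) and (7), a method that succeeds on all these plants needs at least $(4/3)^{(n-1)/2}/(128\epsilon)$ scenarios, for $\epsilon\le1/8$ and $\beta\le1/4$.

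## 5 Conclusions

Under arbitrarily fast parameter variation, no scenario method is both non-conservative and polynomial in sample size. The cost of reaching index $k$ is $(1+k/n)^{\Theta(n)}$, up to polynomial factors. We have not determined the constant in the exponent when $k=O(n)$, nor the best exponent in Theorem 3. It is also open whether the range $k=O(\ln n)$ can be reached in polynomial time.

## A Proof of Theorem 1

### A.1 Incompatible pairs

Rank-one matrices were used to encode graphs in stability problems in [2]. Here we build them on a spherical code.

**Lemma 1** *Let $j=\min\{n-1,k\}$, $r=j+1$ and $\alpha=k/(k+3j)$. There are*

$$J\ge\tfrac14(1-\alpha^2)^{-j/2}\ge\tfrac14\big(1+k/(16n)\big)^{(n-1)/2} \tag{6}$$

*pairs of $r\times r$ matrices $G_i^+$ and $G_i^-=(G_i^+)^T$, all of trace $-k$, such that:*

1. *for every $\sigma\in\{+,-\}^J$, the set $\{G_i^{\sigma_i}:i\le J\}$ is $0$-stable;*
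2. *the matrix $(G_i^++G_i^-)/2$ has the eigenvalue $3/2$, and its other eigenvalues are negative.* ⋆

**Proof.** For a fixed unit vector $v\in\mathbb R^r$ and a uniformly random unit vector $u$, the probability that $|u^Tv|>\alpha$ is

$$\frac{\int_0^{\sqrt{1-\alpha^2}}t^{j-1}(1-t^2)^{-1/2}dt}{\int_0^1t^{j-1}(1-t^2)^{-1/2}dt}\le(1-\alpha^2)^{j/2},$$

as one sees by rescaling $t$ in the numerator.

Choose pairs of unit vectors with $u_i^Tv_i=\alpha$ one after another, keeping all inner products between different pairs in $[-\alpha,\alpha]$. After $i$ choices, a randomly rotated pair is inadmissible with probability at most $4i(1-\alpha^2)^{j/2}$. We can therefore continue until the first inequality in (6) holds.

Since $j\le k$,

$$(1-\alpha^2)^{-1}=1+\frac{k^2}{3j(2k+3j)}\ge1+\frac k{15j}.$$

This gives the second inequality when $j=n-1$. When $j=k$, use $(16/15)^{k/2}\ge e^{k/32}\ge(1+k/(16n))^{n/2}$.

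Put $c=3/(1-\alpha)$ and $G_i^+=c(u_iv_i^T-\alpha I)$. The trace is $-cj\alpha=-k$. The symmetric part has eigenvalue $c(1-\alpha)/2=3/2$ on $u_i+v_i$, eigenvalue $-c(1+\alpha)/2$ on $u_i-v_i$, and eigenvalue $-c\alpha$ on their orthogonal complement.

For property 1, exchange $u_i$ and $v_i$ where necessary so that all signs are $+$. Define

$$\|x\|=\max\{\alpha|x|,\ \max_l|v_l^Tx|\},$$

so that $\alpha|x|\le\|x\|\le|x|$. Since $\|u_i\|=\alpha$, the matrix $u_iv_i^T$ has operator norm at most $\alpha$. Thus $\|e^{tG_i^+}\|\le e^{-c\alpha t}e^{c\alpha t}=1$. ⋆

### A.2 The lower bound

We use the unseen-points argument of [11]. Let $\Delta=\{0,1,\dots,J\}$, placed on a coordinate axis, and give each nonzero point probability $8\epsilon/J$. Set $B=0$ and

$$A(0)=-(\nu+1)I,\qquad A(i)=\operatorname{diag}(G_i^{\sigma_i},0)-(\nu+1)I .$$

For every $\sigma$ this plant is in $\mathcal C(n,k)$, with $\eta=1$. By property 2, no $\nu$-stable set contains both possible values of $A(i)$.

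Choose $\sigma$ uniformly at random, and suppose $N\le J/(32\epsilon)$. The expected number of nonzero draws is at most $J/4$. By Markov's inequality, with probability at least $2/3$ more than $J/4$ indices are unseen.

Condition on the scenarios and on the method's output. The unseen signs are still independent and uniform, and for each unseen index at least one sign is excluded by $\mathcal S$. So, with probability at least $1/2$, at least half of the unseen indices are violated. This gives $V>\epsilon$.

The method therefore fails with probability at least $1/3$ for some $\sigma$. Consequently

$$N^*(n,k)>J/(32\epsilon), \tag{7}$$

and (3) follows from (6). ⋆

## B Technical preliminaries and proof of Theorem 2

### B.1 Preliminaries

We use three published results.

**(F1)** [6, 13] For a class of VC-dimension $v\ge1$, a sample of size at least $\frac C\epsilon(v\ln\frac2\epsilon+\ln\frac1\beta)$ meets, with probability at least $1-\beta$, every member of probability greater than $\epsilon$.

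**(F2)** [12] A class with $v$ real parameters, defined by a Boolean formula in $m$ polynomial inequalities of bounded degree, has VC-dimension at most $Cv\ln(2m)$.

**(F3)** [3] Let $Q=-Q$ be a convex body in $\mathbb R^n$ and $0<d\le1$. Then $Q$ can be covered by at most $C^nd^{-(n-1)/2}$ convex bodies of the form $y+Z$, each with $Z=-Z$ and $y+2Z\subseteq(1+d)Q$.

The next lemma combines (F1) with a standard change of density. We write $\ell=\ell_+-\ell_-$ for the positive and negative parts.

**Lemma 2** *Let $\mathcal L$ be a linear space of integrable functions on a probability space, with $\dim\mathcal L\le D$, and let $0<a\le1$. There are at most $C(D^2/a)\ln(2D/a)$ points such that every $\ell\in\mathcal L$ that is nonpositive at these points satisfies $E\ell_+\le-aE\ell$.* ⋆

**Proof.** If all members of $\mathcal L$ vanish almost everywhere, there is nothing to prove. Otherwise take an Auerbach basis $\ell_1,\dots,\ell_{D'}$ of $\mathcal L$ modulo null functions, for the norm $E|\cdot|$. Thus $E|\ell_i|=1$, and the coefficients of any $\ell$ have modulus at most $E|\ell|$. The density $w=\sum_i|\ell_i|/D'$ satisfies $|\ell|\le DwE|\ell|$ almost everywhere.

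The sets $\{\ell>0\}$ have VC-dimension at most $D$. By (F1), a set of the stated size meets all those whose probability under the density $w$ exceeds $a/(3D)$. If $\ell$ is nonpositive on this set, then

$$E\ell_+\le\tfrac a3E|\ell|=\tfrac a3(2E\ell_+-E\ell).$$

Rearranging proves the claim. ⋆

Now let $\mathcal G$ be a set of matrices that is $0$-stable in a norm $\|\cdot\|$, with all traces at least $-k$. Let $Q$ be the unit ball of the dual norm $\|\cdot\|_*$. Let $p$ be uniform on $Q$, and put $q=p/\|p\|_*$. The dual norm is differentiable at almost every $q$, and we keep only these points. Define

$$\ell_G(q)=\frac d{dt}\Big|_{t=0}\|e^{tG^T}q\|_* .$$

This is linear in $G\in\mathbb R^{n\times n}$, and nonpositive for $G\in\mathcal G$.

Let $\Psi(x)=E\,g(p^Tx)$, with $g$ smooth on the relevant interval. The divergence theorem for the field $g(p^Tx)G^Tp$ on $Q$ gives

$$\nabla\Psi(x)^TGx=-\operatorname{tr}(G)\,\Psi(x)+nE\big[g(q^Tx)\ell_G(q)\big]. \tag{8}$$

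Taking $g=1$ yields

$$nE\ell_G=\operatorname{tr}G. \tag{9}$$

Taking $g(t)=t^2$ yields $G^TX+XG\preceq kX$ on $\mathcal G$, where $X=E\,pp^T\succ0$. For a plant in $\mathcal C(n,1)$, apply this to $\mathcal G=(A_K(\Delta)+(\nu+\eta)I)/\eta$. Then (2) holds with $P=X^{-1}$, as claimed in Section 4.1.

### B.2 Enclosing a stable set in a polyhedron

**Theorem 5** *Every $0$-stable set $\mathcal G\subseteq\mathbb R^{n\times n}$ with traces at least $-k$ lies in a $(-1)$-stable polyhedron defined by at most $m$ inequalities, with $m$ as in (4).* ⋆

**Proof.** For any points $q_i$, the polyhedron

$$\mathcal P=\{G:\ \operatorname{tr}G\ge-k,\ \ \ell_G(q_i)\le0\ \ \forall i\}$$

contains $\mathcal G$. We give two choices of points that make it $(-1)$-stable.

*First choice.* The Lyapunov function will be a quantile of $p^Tx$, as in the theory of floating bodies [4]. A related use of nets and cap volumes appears in [17].

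Put $\theta=(1+2k/n)^{-1}$ and $a=\theta^n/2$. Choose the $q_i$ by Lemma 2, with $D=n^2$. The number of inequalities is at most $Cn^5(1+k/n)^{3n}$. By (9), every $G\in\mathcal P$ satisfies

$$nE(\ell_G)_+\le ak. \tag{10}$$

For $x\ne0$ let $T_x(t)$ be the probability that $p^Tx\ge t$, and define $W(x)>0$ by $T_x(W(x))=a$. The function $W$ is positively homogeneous. It lies between positive multiples of $|x|$, because for unit $x$ the variables $p^Tx$ are symmetric, uniformly bounded, and have uniformly bounded densities.

By the Brunn–Minkowski inequality, $(2T_x)^{1/n}$ is concave on $[0,\|x\|]$. It equals $1$ at $0$ and $\theta$ at $W(x)$. Since $(1-\theta)/\theta=2k/n$, for $y\ge0$ we get

$$T_x\big((1+y)W(x)\big)\le a(1-2ky/n)_+^n\le ae^{-2ky}. \tag{11}$$

Fix $G\in\mathcal P$. Polar coordinates, dominated convergence and (10) give, as $h\downarrow0$,

$$\frac{\operatorname{vol}(e^{hG^T}Q\setminus Q)}{\operatorname{vol}Q}=E\big(\|e^{-hG^T}q\|_*^{-n}-1\big)_+\le akh+o(h).$$

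The change of variable $p\mapsto e^{hG^T}p$ has Jacobian at least $e^{-kh}$. Hence, uniformly in $x$ and $t$,

$$T_{e^{hG}x}(t)\le e^{kh}\big(T_x(t)+akh+o(h)\big).$$

Take $b>1$ and $t=(1+bh)W(x)$. By (11), the right side is at most $a(1+2k(1-b)h+o(h))$, which is below $a$ for small $h$. Thus

$$W(e^{hG}x)\le(1+bh)W(x)$$

for all $x$ and all small $h$. Iterating and letting $b\downarrow1$ gives $W(e^{tG}x)\le e^tW(x)$. As $W$ is comparable to a norm, $\mathcal P$ is $(-1)$-stable.

*Second choice.* Put

$$\Lambda=\ln(3+3k/n),\qquad s=n(1+\Lambda),\qquad\mu=\frac s{s+k}.$$

For $\|x\|<1$ let $\Psi(x)=E(1-p^Tx)^{-s}$, a variant of the integral that defines the universal barrier. The function $H=\Psi^{-1/s}$ is a power mean, with negative exponent, of positive affine functions, so it is concave. It is also even, and $H(0)=1$. Let $L=\{x:\|x\|<1,\ H(x)\ge\mu\}$.

We first show that $L$ stays away from the unit sphere. If $\|x\|=1-\rho$, choose $q_0\in Q$ with $q_0^Tx=1-\rho$. The set $(1-\rho)q_0+\rho Q\subseteq Q$ has probability $\rho^n$, and $1-p^Tx\le3\rho$ on it. Therefore $H(x)\le3\rho^{1-n/s}$. For $x\in L$, using $\mu/3\ge e^{-\Lambda}$, we obtain

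$$\rho\ge(\mu/3)^{1+1/\Lambda}\ge\mu/9\doteq d .$$

So $L$ is a symmetric convex body on which $\|x\|\le1-d$. On its boundary $H=\mu$, and concavity gives $\nabla H(x)^Tx\le\mu-1$. Hence

$$\nabla\Psi(x)^Tx\ge s\,\frac{1-\mu}\mu\,\Psi(x)=k\Psi(x),\qquad x\in\partial L. \tag{12}$$

Cover $Q$ as in (F3). By the usual volume argument, each $y+Z$ can be covered by $(3+2\Lambda)^n$ translates of $(n/s)Z$. Intersect these translates with $y+Z$, and use the resulting sets to partition $\partial Q$ into measurable cells.

For $x\in L$, the function $\phi(p)=1-p^Tx$ is positive on $y+2Z$. Thus $|z^Tx|\le\phi(y)/2$ for $z\in Z$, and $\phi\ge\phi(y)/2$ on $y+Z$. For $q,q'$ in one cell it follows that

$$|\phi(q)-\phi(q')|\le(n/s)\phi(y)\le(2n/s)\phi(q').$$

So $\phi^{-s}$ varies by a factor of at most $e^{2n}$ on each cell.

In every cell of positive probability, apply Lemma 2 to the conditional law, with $a=e^{-2n}$. Let the $q_i$ be all the points obtained. Since $1/\mu\le1+k/n$, the number of inequalities is at most $(C\Lambda)^n(1+k/n)^{(n-1)/2}$.

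For $G\in\mathcal P$ we have $E(\ell_G)_+\le e^{-2n}E(\ell_G)_-$ in each cell. Summing over cells gives $E[\phi^{-s}\ell_G]\le0$. By (8), $\nabla\Psi(x)^TGx\le k\Psi(x)$ on $L$. With (12), the field $(G-bI)x$ points strictly into $L$ on $\partial L$, for every $b>1$. Letting $b\downarrow1$ shows that $\mathcal P$ is $(-1)$-stable in the norm with unit ball $L$. ⋆

### B.3 Proof of Theorem 2

For i), take $K$ and $\eta$ from Definition 2, and apply Theorem 5 to $\mathcal G=(A_K(\Delta)+(\nu+\eta)I)/\eta$. The polyhedron $\mathcal S=\eta\mathcal P-(\nu+\eta)I$ is $\nu$-stable and contains $A_K(\Delta)$.

For ii), consider the sets $\{(\delta,A,B):A+BK(\delta)\notin\mathcal S\}$, over all gains and all polyhedra with at most $m$ inequalities. They are described by at most $n_K+(n^2+1)m$ parameters and $m$ polynomial inequalities of degree at most 4. By (F2), (F1) and (5), with probability at least $1-\beta$ the sample meets each such set of probability above $\epsilon$. The violation set of a solution contains no scenario, so its probability is at most $\epsilon$. ⋆

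## C Proof of Theorem 3

The plant has two blocks. One of them needs extra damping, and further modes prevent the controller from damping both. We describe $\tilde A=A+(\nu+1)I$, for which the target becomes $(-1)$-stability.

**The plants.** Apply Lemma 1 with $n_0=\lfloor n/2\rfloor$ and $k_0=\lfloor k/4\rfloor$ in place of $n$ and $k$. Then $2r\le n$ and $r\le2k_0$. We use states $(x^1,x^2)\in\mathbb R^r\times\mathbb R^r$ and inputs of the same shape, padding all matrices with zeros. Put $w=300\epsilon$. The modes are as follows.

- An idle mode $\tilde A=0$, $B=0$ has probability $1-3w$.
- For each $h=1,2$, the modes $(h,i,\pm)$ have total probability $w$. In diagonal block $h$, the matrix $\tilde A$ equals $G_i^\pm$ and $B$ equals $I$. All other blocks vanish.
- Coupling modes, indexed uniformly by $a,b,c,d\in\{\pm1\}^r$, have total probability $w$ and
$$\tilde A=-I_{2r},\qquad B=10r\begin{bmatrix}0&cd^T\\ab^T&0\end{bmatrix}.$$

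Give the modes distinct labels in $[0,1)$. Let $\delta$ be the label plus an independent integer $t$, uniform on $\{0,\dots,999\}$.

Under $\mathrm{Prob}_*$, each block uses all its $2J$ modes with equal probability. Under $\mathrm{Prob}_{h,\sigma}$, block $h$ does so, while the other block $h'$ uses only the modes $(h',i,\sigma_i)$, with equal probability. In each case $\Delta$ is the support.

The plant of $\mathrm{Prob}_{h,\sigma}$ is in $\mathcal C(n,k)$. Take the constant gain with $K_{hh}=-\frac32I$ and all other blocks zero. By Lemma 1, $|x^h|$ never increases. It decays at rate 1 in the coupling modes, which are the only ones in which $x^h$ drives $x^{h'}$. Hence $R|x^h|+\|x^{h'}\|$ is nonincreasing for large $R$, where $\|\cdot\|$ is the norm from Lemma 1. The padded states are constant, and all traces are at least $-4k_0\ge-k$.

**Every gain fails for one value of $h$.** We claim that for each $K$ there is an $h(K)$ such that $K$ is not $\epsilon$-acceptable under $\mathrm{Prob}_{h(K),\sigma}$, for any $\sigma$. Since $K$ is affine, each set $I_h=\{\delta\in\mathbb R:|K_{hh}(\delta)|<1/2\}$ is an interval.

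Suppose first that some $I_h$ contains at least 250 of the intervals $[t,t+1)$. For each such $t$ and each $i$, average the two closed-loop modes $(h,i,\pm)$. On the invariant block $h$, this average is $(G_i^++G_i^-)/2$ plus a matrix of norm below $1/2$. By property 2 of Lemma 1, the Bauer–Fike theorem and continuity of eigenvalues, it has an eigenvalue with real part above 1. Thus $\Delta'$ must omit one mode of each such pair. The omitted probability is at least $w/8>\epsilon$, and we set $h(K)=h$.

Otherwise at least 498 of the integers $t$ lie outside $I_1\cup I_2$. A closed-loop coupling mode leaves the plane spanned by $(0,a)$ and $(c,0)$ invariant. It acts there as $M(\delta)-I$, where

$$M=10r\begin{bmatrix}b^TK_{12}a&b^TK_{11}c\\d^TK_{22}a&d^TK_{21}c\end{bmatrix}.$$

Call $M$ *bad* if it has an eigenvalue with real part above 2. Every mode with bad $M$ must be omitted from $\Delta'$.

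Fix an integer $t\notin I_1\cup I_2$. The matrix $K_{11}(t)$ has an entry of modulus at least $1/(2r)$. Considering the corresponding sign in $c$, and then the one in $b$, shows that $|M_{12}(t)|\ge5$ with probability at least $1/4$. The same holds independently for $M_{21}(t)$.

Both events are preserved when $b$ or $d$ is negated, which negates a row of $M$. When both occur, one of the four sign choices makes $M$ bad:

- if $|M_{11}|+|M_{22}|>4$, make the trace exceed 4;
- otherwise make $M_{12}M_{21}\ge25$, which gives an eigenvalue of at least $-2+5=3$.

So $M(t)$ is bad for at least $1/64$ of the coupling modes.

For a given mode, badness depends only on the signs of $\operatorname{tr}(M-2I)$ and $\det(M-2I)$. These are polynomials in $\delta$ of degrees at most 1 and 2. Badness is therefore constant on all but at most three of the intervals $[t,t+1)$. The omitted probability is at least

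$$\frac w{1000}\Big(\frac{498}{64}-3\Big)>\epsilon .$$

In this case $K$ fails for both values of $h$, and the claim is proved.

**Indistinguishability.** We finish with the standard birthday argument. Under $\mathrm{Prob}_*^N$, the returned gain has $h(K)=h$ with probability at least $1/2$, for some fixed $h$.

Choose $\sigma$ uniformly. The samples under $\mathrm{Prob}_{h,\sigma}$ and $\mathrm{Prob}_*$ can be coupled to agree unless two scenarios fall in block $h'$ with the same index $i$. This has probability at most $N^2w^2/(2J)$. Hence

$$\frac18\ge\beta\ge\frac12-\frac{N^2w^2}{2J},$$

so $N\ge\sqrt J/(400\epsilon)$. Now use (6), together with $k_0/(16n_0)\ge k/(64n)$ and $n_0-1\ge(n-3)/2$. ⋆

## D Proof of Theorem 4

**Sufficiency.** By [5], for every norm and odd $d$ there is a form $f$ of degree $2d$ with

$$f(x)^{1/2d}\le\|x\|\le\binom{n+d-1}d^{1/2d}f(x)^{1/2d}.$$

The binomial factor is at most $\sqrt{e(1+n/d)}$. For a suitable constant $d$, this is at most $\gamma_n$ for all large $n$. After scaling $f$, the constraints

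$$f(x)\ge|x|^{2d},\qquad f(A(\delta)x)\le f(x),\qquad\forall x,$$

are then robustly feasible. They are convex in at most $n^{2d}$ coefficients. Minimize the Euclidean norm of the coefficients over the sampled constraints, and apply [7, Theorem 1]. The accepted matrices are non-expansive in the norm with unit ball $\operatorname{conv}\{f\le1\}$.

**Necessity.** Suppose $\liminf\gamma_n/\sqrt n=0$, and fix $d$. For infinitely many $n$ we have $\gamma_n\le\sqrt n/(4d)$. For such an $n$, choose a prime $q\in[\sqrt n/2,\sqrt n]$. As in [10], the normalized indicators of the graphs of polynomials of degree at most $d$ over $\mathbb F_q$ are $q^{d+1}$ unit vectors in $\mathbb R^{q^2}\subseteq\mathbb R^n$, with inner products in $[0,d/q]$.

Group them into $J=\lfloor q^{d+1}/2\rfloor$ pairs, and use the matrices $2u_iv_i^T$ and $2v_iu_i^T$. In the norm of Lemma 1 with $\alpha=d/q$, any selection of one matrix per pair has operator norms at most $2d/q\le1/\gamma_n$. No certificate contains both matrices of a pair, since their product is $4u_iu_i^T$.

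The argument of Appendix A.2, with $A(0)=0$, gives $N>J/(32\epsilon)$. This is of order $n^{(d+1)/2}$, and $d$ is arbitrary. ⋆

## References

[1] A.A. Ahmadi and R.M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 21, 2016.

[2] A.A. Ahmadi and P.A. Parrilo. Joint spectral radius of rank one matrices and the maximum cycle mean problem. In *Proc. IEEE Conf. on Decision and Control*, 2012.

[3] S. Arya, G.D. da Fonseca, and D.M. Mount. Economical convex coverings and applications. *SIAM J. Computing*, 53, 2024.

[4] I. Bárány and D.G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

[5] A. Barvinok. Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, Springer, 2003.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36, 1989.

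[7] G. Calafiore and M.C. Campi. The scenario approach to robust control design. *IEEE Trans. Aut. Control*, 51, 2006. Numbering follows the version of March 9, 2004.

[8] M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optimization*, 19, 2008.

[9] M.C. Campi, S. Garatti, and F.A. Ramponi. A general scenario theory for nonconvex optimization and decision making. *IEEE Trans. Aut. Control*, 63, 2018.

[10] R.A. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 23, 2007.

[11] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

[12] P.W. Goldberg and M.R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

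[13] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

[14] J. Kenanian, A. Balkan, R.M. Jungers, and P. Tabuada. Data driven stability analysis of black-box switched linear systems. *Automatica*, 109, 2019.

[15] A. Koochakzadeh and J.G. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.

[16] P. Mason, U. Boscain, and Y. Chitour. Common polynomial Lyapunov functions for linear switched systems. *SIAM J. Control Optim.*, 45, 2006.

[17] M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete Comput. Geom.*, 61, 2019.

[18] P.A. Parrilo and A. Jadbabaie. Approximation of the joint spectral radius using sum of squares. *Linear Algebra Appl.*, 428, 2008.

[19] A. Vuille, G.O. Berger, and R.M. Jungers. Direct vs. indirect data-driven control: case-study of switching systems stability. arXiv:2608.20207, 2026.
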